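# Globally Optimal ToA Asynchronous Localization and Synchronization in Fixed Dimension, with a Linear Rate and Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the location and time offset of a source from $N$ time-of-arrival measurements leads to a least squares problem that is non-convex, non-smooth and non-coercive. The FDLS method of Gur, Amar and Sabach converges to a critical point of this problem if its iterates remain bounded and stay away from the sensors. We give a deterministic algorithm that, for arbitrary sensors and measurements, converges linearly to a *global* minimizer whenever one exists. Otherwise, its locations tend to infinity. Its $k$-th iterate is within a factor $1+2^{-k}$ of the optimal value, unless that value is an unattained zero, a case that the algorithm detects. In fixed dimension and in the real-number model, relative accuracy $\varepsilon$ costs $N\operatorname{polylog}(N/\varepsilon)$ operations, uniformly over array geometries and noise levels. We also prove that this guarantee is impossible for a class of deterministic methods that contains FDLS with restarts.

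**Keywords:** Time-of-Arrival; joint localization and synchronization; global optimization; linear convergence; semi-algebraic geometry

## 1 Introduction

In asynchronous Time-of-Arrival (ToA) localization, a source at an unknown point $\mathbf s\in\mathbb R^n$ transmits at an unknown time $T$. Sensors at known points $\mathbf p_1,\dots,\mathbf p_N$ share a clock and record when the signal reaches them. With the propagation speed scaled to one, the records are

$$t_i=\|\mathbf s-\mathbf p_i\|+T+\omega_i,\qquad i=1,\dots,N, \tag{1}$$

where $\omega_i$ is noise. In applications, $n$ is $2$ or $3$. For independent centered Gaussian noises of equal variance, the maximum-likelihood (ML) estimate of $(\mathbf s,T)$ is a global minimizer of the sum of the squared residuals of (1).

Many methods relax this problem or square the equations, and so optimize a different function. Gur, Amar and Sabach [9] treat the ML objective itself, by a dual-based first-order method called FDLS. Their Theorem 1 states that a bounded FDLS sequence converges to a critical point. Its proof also assumes that the iterates eventually keep a positive distance from the sensors [9, Assumption 1], and it uses a number of inner steps that grows exponentially with the iteration counter. No rate is given, and the limit need not be the ML estimate. Boundedness is a real restriction, since a run that escapes to infinity is reported in [9, Section 6.3].

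Three obstacles stand between this result and an efficient global one. The search region is unbounded. The optimal value can be arbitrarily small compared with the size of the array, so a relative error cannot be controlled by approximating distances to a fixed precision. Finally, the objective can have a kink at every sensor, and handling each kink at cost $N$ gives a quadratic total.

We overcome these obstacles with a new algorithm, Multiscale Global Localization and Synchronization (MGLS). The contributions are as follows.

1. **Global optimality.** The whole MGLS sequence converges linearly to a global minimizer whenever there is one. Nothing is assumed about the iterates, the array or the noise, and the minimizer may lie at a sensor.

2. **A uniform rate at near-linear cost.** For fixed $n$, a point within a factor $1+\varepsilon$ of the optimal value is obtained in $\mathcal O(N\log^{c}(N/\varepsilon))$ real-number operations, with $c=\mathcal O(n)$. The only exception is an unattained optimal value of zero, where no such point exists. The global approximation schemes known to us [11, 17] have running times polynomial in $1/\varepsilon$.

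3. **A separation from FDLS.** A deterministic method that reads the measurements only through their norm and through linear functionals needs, in the worst case, more than $N-4$ functionals for $\varepsilon=1/(4N^4)$. Thus the second contribution cannot be obtained by a sharper analysis of FDLS.

Section 2 formulates the problem and derives a two-sided bound on the objective. MGLS is constructed in Section 3 and analyzed in Section 4. Section 5 discusses earlier work, and Section 6 compares complexities. The technical proofs are in the appendices.

## 2 Problem Formulation

Let $n\ge1$ be fixed and let $N\ge2$. The data $\mathbf p_i\in\mathbb R^n$ and $t_i\in\mathbb R$ are arbitrary, so sensors may coincide or be collinear. Write $\mathbf x=(\mathbf s,T)$ and

$$d_i=\|\mathbf s-\mathbf p_i\|,\qquad r_i(\mathbf x)=d_i+T-t_i .$$

We consider

$$F^*\equiv\inf_{\mathbf x\in\mathcal X}F(\mathbf x),\qquad F(\mathbf x)\equiv\tfrac12\|\mathbf r(\mathbf x)\|^2=\tfrac12\sum_{i=1}^N\left(\|\mathbf s-\mathbf p_i\|+T-t_i\right)^2. \tag{2}$$

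Call a set *simple* if it is given by a Boolean combination of a bounded number of polynomial equations and inequalities of bounded degree, with arbitrary real coefficients. A map is simple if its graph is. We take $\mathcal X\subseteq\mathbb R^{n+1}$ to be non-empty, closed and simple. The bounds for all other simple sets, and the constants in $\mathcal O(\cdot)$, depend only on $n$ and on the bounds for $\mathcal X$.

The problem of [9] is the case $\mathcal X=\mathbb R^{n+1}$. The choice $\mathcal X=\{T=0\}$ gives synchronous ToA localization [3], and $\mathcal X=\{r_1=0\}$ gives Time-Difference-of-Arrival (TDoA) least squares with a reference sensor [18]. Equal $t_i$ give geometric sphere fitting [11].

We call an instance *exceptional* if $F^*=0$ and the infimum is not attained.

**Model of computation.** One operation is an arithmetic operation on real numbers, a comparison, or the extraction of the real roots of a univariate polynomial of bounded degree. The last type includes the square roots and the eigenvalues of $n\times n$ matrices that FDLS uses. We rely on three classical results.

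- **(F1)** [16, Theorem 1.1]. Consider a Boolean combination of $M$ sign conditions on real polynomials of degree at most $D\ge2$ in $d$ variables. Its solvability over the reals can be decided with $(MD)^{\mathcal O(d)}$ arithmetic operations, comparisons and evaluations of the Boolean formula.

- **(F2)** Quantifier elimination [1, Chapter 11]. Projections of simple sets are simple, and their descriptions can be computed in $\mathcal O(1)$ operations. By projecting onto a line and extracting roots, one can therefore do the following in $\mathcal O(1)$ operations: test a simple set for emptiness, find a point in it one coordinate at a time, compute the infimum over it of a non-negative simple function, and decide whether this infimum is attained.

- **(F3)** Łojasiewicz inequality [4, Corollary 2.6.7]. Let $f$ and $g$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\nu\le C|f|$ for some $C>0$ and some integer $\nu\ge1$.

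**A two-sided bound.** Translate space and time so that a sensor with the earliest record is at the origin and has record $0$. Then all $t_i\ge0$. Set $b_i=\|\mathbf p_i\|+t_i$ and sort the sensors so that

$$0=b_1\le b_2\le\dots\le b_N<b_{N+1}\equiv\infty .$$

Define

$$v=\|\mathbf s\|,\qquad w=r_1=v+T,\qquad g_i=r_i-w=d_i-v-t_i .$$

As in the classical squaring technique [3, 5], the difference of squares is linear in $\mathbf u\equiv(\mathbf s,v,1)$:

$$d_i^2-(v+t_i)^2=\mathbf a_i^{\top}\mathbf u,\qquad \mathbf a_i\equiv\left(-2\mathbf p_i,\,-2t_i,\,\|\mathbf p_i\|^2-t_i^2\right). \tag{3}$$

We normalize it by setting

$$\mu_i=\max\{v,b_i\},\qquad e_i=\frac{\mathbf a_i^{\top}\mathbf u}{\mu_i},\qquad H(\mathbf x)=w^2+\|\mathbf e\|^2, \tag{4}$$

where $e_i=0$ if $\mu_i=0$.

The shells $\mathcal S_j=\{\mathbf x: b_j\le v<b_{j+1}\}$, $j=1,\dots,N$, partition $\mathbb R^{n+1}$. Empty shells are ignored from now on. On $\mathcal S_j$ we have $\mu_i=v$ for $i\le j$, and $\mu_i=b_i>0$ for $i>j$. Hence, on $\mathcal S_j$,

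$$H=w^2+\frac{\mathbf u^{\top}\mathbf A_j\mathbf u}{v^2}+\mathbf u^{\top}\mathbf B_j\mathbf u,\qquad \mathbf A_j=\sum_{i\le j}\mathbf a_i\mathbf a_i^{\top},\quad \mathbf B_j=\sum_{i>j}\frac{\mathbf a_i\mathbf a_i^{\top}}{b_i^2}, \tag{5}$$

where the middle term is read as $0$ at $v=0$. So $H$ is simple on each shell, however large $N$ is. Let $H^*=\inf_{\mathcal X}H$. The following lemma is proved in Appendix A.

**Lemma 1.**

*(i) The inequalities $F\le NH$ and $H\le74NF$ hold on $\mathbb R^{n+1}$.*

*(ii) In $\mathcal O(N\log N)$ operations one can compute $H^*$, decide whether it is attained, and find a point of $\mathcal X\cap\{H\le\eta\}$ for any given $\eta$ for which this set is non-empty.*

*(iii) Suppose that $H^*>0$, and set*

$$\rho=N\sqrt{150H^*},\qquad \mathcal L=\{\mathbf x\in\mathcal X:H(\mathbf x)\le\rho^2\}. \tag{6}$$

*Then $\inf_{\mathcal L}F=F^*>0$ and $\rho\le75N^{3/2}\sqrt{2F^*}$.*

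## 3 The MGLS Algorithm

Suppose that $H^*>0$. Lemma 1 confines the search to $\mathcal L$ and supplies the scale $\rho$ at which errors must be measured. Given a precision parameter $m\ge1$, we cover $\mathcal L$ by *patches* $(\mathcal C,\Phi,\boldsymbol\chi)$, which consist of:

- a simple set $\mathcal C\subseteq\mathcal L$;
- a polynomial model $\Phi$ of $\|\mathbf r\|^2$ on $\mathcal C$;
- a simple map $\boldsymbol\chi:\mathcal C\to[-1,1]^{d}$, $d\le2n+8$, whose value determines $\mathbf r$ in a stable way.

The models use the truncated binomial series $\beta_M(\xi)=\sum_{l=0}^M\binom{1/2}{l}\xi^l$. Since $\sum_{l\ge1}\left|\binom{1/2}{l}\right|=1$, we have

$$\left|\sqrt{1+\xi}-\beta_M(\xi)\right|\le|\xi|^{M+1},\qquad|\xi|\le1. \tag{7}$$

### 3.1 Building the Far Patches

For each shell, let $\mathcal C_j=\mathcal L\cap\mathcal S_j\cap\{v\ge2\rho\}$. On this set define

$$y_i=\frac{v+t_i}{\mu_i},\qquad z_i=y_i^2+\frac{e_i}{\mu_i},\qquad D_i=y_i+\sqrt{z_i}.$$

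By (3), $z_i=d_i^2/\mu_i^2$ and

$$r_i=w+\frac{e_i}{D_i}. \tag{8}$$

All the cancellation in $r_i$ takes place inside $w$ and $e_i$. We keep these two quantities exact and approximate only $1/D_i$. Put

$$\tilde D_i=y_i+2\beta_{64(m+1)}\!\left(\frac{z_i}4-1\right),\qquad \tilde r_i=w+\frac{e_i}{2}\sum_{l=0}^{3m-1}\left(1-\frac{\tilde D_i}2\right)^l. \tag{9}$$

Substituting $\mu_i=v$ in $\tilde r_i$ gives a polynomial $P_i^-$ in $(\mathbf s,T,v,1/v)$. When $b_i>0$, substituting $\mu_i=b_i$ gives a polynomial $P_i^+$. Neither depends on the shell. The $j$-th far patch consists of $\mathcal C_j$ together with

$$\Phi_j=\sum_{i\le j}(P_i^-)^2+\sum_{i>j}(P_i^+)^2,\qquad 
\boldsymbol\chi_j=\left(\frac w\rho,\ \frac{\mathbf A_j^{1/2}\mathbf u}{\rho v},\ \frac{\mathbf B_j^{1/2}\mathbf u}{\rho},\ \frac\rho v,\ \frac{b_j}{v},\ \frac{v}{b_{j+1}}\right). \tag{10}$$

For $j=N$, the last coordinate is $0$. The set $\mathcal C_N$ may be unbounded.

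### 3.2 Building the Near Patches

The region $v\le2\rho$ may contain many kinks. We subdivide it adaptively and pass local expansions from each cube to its children, as in the fast multipole method [8].

Each cube carries a polynomial and a list of pending sensors. The root is $[-2\rho,2\rho]^n$. It has depth $0$, the zero polynomial, and all sensors pending. A cube with center $\mathbf o$ and half-diagonal $h$ is processed as follows. For each pending sensor $i$, let $\sigma=\|\mathbf o-\mathbf p_i\|$.

- If $\sigma\ge5h$, set $\tilde d_i(\mathbf s)=\sigma\,\beta_m\!\left(\|\mathbf s-\mathbf p_i\|^2/\sigma^2-1\right)$.
- If $\sigma<5h$ and the cube has depth $m$, set $\tilde d_i(\mathbf s)=\sigma$.

In both cases, add $(\tilde d_i(\mathbf s)+T-t_i)^2$ to the polynomial and delete $i$ from the list. Any other sensor stays pending. If the list is still non-empty, split the cube into $2^n$ congruent children, each of which inherits the polynomial and the list. Otherwise, the cube is a leaf.

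A leaf $Q$ with polynomial $\Phi_Q$ gives the near patch $(\mathcal C_Q,\Phi_Q,\boldsymbol\chi_Q)$, where

$$\mathcal C_Q=\{\mathbf x\in\mathcal X:\ \mathbf s\in Q,\ v\le2\rho,\ |w|\le\rho\},\qquad \boldsymbol\chi_Q(\mathbf x)=\frac{\mathbf x}{3\rho}. \tag{11}$$

A leaf may meet many shells, so its intersection with $\mathcal L$ need not be simple. For near patches we therefore require only $\mathcal C_Q\subseteq\mathcal X$ in place of $\mathcal C_Q\subseteq\mathcal L$, and (11) keeps only the consequence $|w|\le\rho$ of $H\le\rho^2$.

### 3.3 Deriving Explicit MGLS Updates

Set $\Lambda=20\sqrt{nN}\,\rho$. For a patch, a number $\lambda\ge0$ and a box $\mathcal J\subseteq[-1,1]^d$, let $\operatorname{Test}(\lambda,\mathcal J)$ be the statement

$$\text{there is }\mathbf x\in\mathcal C\text{ with }\Phi(\mathbf x)\le\lambda^2\text{ and }\boldsymbol\chi(\mathbf x)\in\mathcal J. \tag{12}$$

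It is decided using (F1). The first algorithm solves Problem (2) to a prescribed tolerance $\varepsilon\in(0,1]$.

---

**Algorithm 1** $\operatorname{Solve}(\mathcal X,\varepsilon)$

1. Compute $H^*$. If $H^*=0$ is attained, return a zero of $H$ in $\mathcal X$. If $H^*=0$ is not attained, report "exceptional" and return a point of $\mathcal X$ with $H\le\varepsilon/N$.
2. Let $m$ be the least integer with $2^m\ge18000\sqrt n\,N^2/\varepsilon$. Build all patches, and discard those for which $\operatorname{Test}(2\Lambda,[-1,1]^d)$ is false.
3. For each remaining patch, bisect $[0,2\Lambda]$ a total of $m+1$ times, using $\operatorname{Test}(\cdot,[-1,1]^d)$ and keeping it true at the upper endpoint. Record the final upper endpoint.
4. Select a patch whose recorded value $\lambda$ is smallest.
5. Starting from $\mathcal J=[-1,1]^d$, halve each side of $\mathcal J$ a total of $m+1$ times, always keeping a half for which $\operatorname{Test}(\lambda,\mathcal J)$ is true.
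6. Return any point of the simple set $\{\mathbf x\in\mathcal C:\boldsymbol\chi(\mathbf x)\in\mathcal J\}$, using (F2).

---

Repeated calls with decreasing tolerances need not give a convergent sequence. The outputs could alternate between minimizers, or escape to infinity if $F^*$ is also approached there. MGLS prevents both by preferring a good point close to the previous one. Below, $\mathcal B[\mathbf x,R]$ is the closed ball in $\mathbb R^{n+1}$.

---

**Algorithm 2** MGLS

1. **Initialization:** $\mathbf x^0=\operatorname{Solve}(\mathcal X,1)$ and $R_0=1+\|\mathbf x^0\|$.
2. **For** $k\ge1$, perform steps 3–6.
3. Set $\varepsilon_k=2^{-k}/3$ and $\hat{\mathbf x}=\operatorname{Solve}(\mathcal X,\varepsilon_k)$.
4. For $l=0,\dots,k$, set $\hat{\mathbf x}_l=\operatorname{Solve}(\mathcal X_{k,l},\varepsilon_k)$, where
$$\mathcal X_{k,l}=\mathcal X\cap\mathcal B[\mathbf 0,R_{k-1}]\cap\mathcal B[\mathbf x^{k-1},2^{1-l}R_{k-1}].$$
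Call $l$ *acceptable* if $F(\hat{\mathbf x}_l)\le(1+\varepsilon_k)F(\hat{\mathbf x})$.
5. If some $l$ is acceptable, take the largest one and set $\mathbf x^k=\hat{\mathbf x}_l$ and $R_k=R_{k-1}$.
6. Otherwise, set $\mathbf x^k=\hat{\mathbf x}$ and $R_k=\max\{2R_{k-1},\|\hat{\mathbf x}\|\}$.

---

**Remark 1.** (i) By induction, $\mathbf x^{k-1}\in\mathcal X\cap\mathcal B[\mathbf 0,R_{k-1}]$. Hence every $\mathcal X_{k,l}$ is non-empty and compact, and its instance is not exceptional. These sets are simple with bounds independent of $k$.

(ii) Step 5 of Algorithm 1 bisects the values of $\boldsymbol\chi$. Bisecting $\mathbf x$ itself would make the cost depend on the ratio between the range of the source and $\rho$, which is unbounded.

## 4 Convergence Analysis of MGLS

The main result is the following.

**Theorem 1.** *Fix $n$. Let the sensors and measurements be arbitrary, and let $\mathcal X$ be non-empty, closed and simple. Then the sequence $\mathbf x^k=(\mathbf s^k,T^k)\in\mathcal X$ generated by MGLS has the following properties.*

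*(i) If the instance is not exceptional, then $F(\mathbf x^k)\le(1+2^{-k})F^*$ for all $k\ge0$. An exceptional instance is detected at initialization, and then $F(\mathbf x^k)\le2^{-k}$.*

*(ii) If Problem (2) has a minimizer, then there is a global minimizer $\mathbf x^*$ such that $\|\mathbf x^k-\mathbf x^*\|\le Cq^k$ for all $k$. The constants $C>0$ and $q\in(0,1)$ may depend on the instance.*

*(iii) If Problem (2) has no minimizer, then $\|\mathbf s^k\|\to\infty$.*

*(iv) Computing $\mathbf x^0,\dots,\mathbf x^k$ takes $\mathcal O\left(N(k+\log N)^c\right)$ operations in the model of Section 2, where $c=\mathcal O(n)$. The bound does not depend on the values of the $\mathbf p_i$ and $t_i$.*

To compare with [9, Theorem 1], take $\mathcal X=\mathbb R^{n+1}$. By (ii) and (iii), the sequence is bounded exactly when an ML estimate exists, and in that case it converges to one. By Fermat's rule, the limit is in particular a critical point of $F$.

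The proof rests on two propositions, which are proved in Appendix B. The first is used to establish the second.

**Proposition 1** (Accuracy and cost of the patches)**.** *Let $H^*>0$ and $m\ge1$. Sections 3.1 and 3.2 construct $\mathcal O(Nm)$ patches in $\mathcal O(Nm^{\mathcal O(n)})$ operations. Their sets are simple subsets of $\mathcal X$ that cover $\mathcal L$, their maps are simple with values in $[-1,1]^d$, and their models have degree $\mathcal O(m^2)$. For every patch and all $\mathbf x,\mathbf x'\in\mathcal C$, we have $\Phi(\mathbf x)\ge0$ and*

$$\left|\sqrt{\Phi(\mathbf x)}-\|\mathbf r(\mathbf x)\|\right|\le\Lambda2^{-m}, \tag{13}$$

$$\|\mathbf r(\mathbf x)-\mathbf r(\mathbf x')\|\le\Lambda\,\|\boldsymbol\chi(\mathbf x)-\boldsymbol\chi(\mathbf x')\|_\infty. \tag{14}$$

**Proposition 2** (Global solution to relative accuracy)**.** *Let $\mathcal X$ be non-empty, closed and simple, and let $\varepsilon\in(0,1]$. Algorithm 1 uses $\mathcal O\left(N\log^{\mathcal O(n)}(N/\varepsilon)\right)$ operations and correctly identifies exceptional instances. Its output $\hat{\mathbf x}\in\mathcal X$ satisfies $F(\hat{\mathbf x})\le\varepsilon$ on exceptional instances, and $F(\hat{\mathbf x})\le(1+\varepsilon)F^*$ on all others.*

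*Proof of Theorem 1.* (i) The case $k=0$ is Proposition 2. For $k\ge1$, steps 5 and 6 both give $F(\mathbf x^k)\le(1+\varepsilon_k)F(\hat{\mathbf x})$. The claim follows from Proposition 2, since $(1+\varepsilon_k)^2\le1+2^{-k}$ and $(1+\varepsilon_k)\varepsilon_k\le2^{-k}$. In all cases, $F(\mathbf x^k)\to F^*$.

(ii) Let $\mathcal X^*\ne\emptyset$ be the set of global minimizers. We first observe that

$$\mathcal X_{k,l}\cap\mathcal X^*\neq\emptyset\quad\Longrightarrow\quad l\text{ is acceptable at iteration }k. \tag{15}$$

Indeed, in this case Proposition 2 gives $F(\hat{\mathbf x}_l)\le(1+\varepsilon_k)F^*\le(1+\varepsilon_k)F(\hat{\mathbf x})$.

Since $\|\mathbf x^{k-1}\|\le R_{k-1}$, we have $\mathcal X_{k,0}=\mathcal X\cap\mathcal B[\mathbf 0,R_{k-1}]$. By (15), step 6 can occur only while $R_{k-1}<\operatorname{dist}(\mathbf 0,\mathcal X^*)$. It at least doubles the radius, so it occurs finitely many times. Thus there are $k_0$ and $R$ such that $R_k=R$ for all $k\ge k_0$, and step 5 is used for all $k>k_0$.

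The set $\mathcal K=\mathcal X\cap\mathcal B[\mathbf 0,R]$ is compact and contains $\mathbf x^k$ for $k\ge k_0$. Since $F(\mathbf x^k)\to F^*$, the compact set $\mathcal Z=\mathcal K\cap\mathcal X^*$ is non-empty. Put $\delta_k=\operatorname{dist}(\mathbf x^k,\mathcal Z)$. The functions $F-F^*$ and $\operatorname{dist}(\cdot,\mathcal Z)$ are continuous and semi-algebraic on $\mathcal K$, and have the same zeros there. By (F3) and part (i),

$$\delta_k^\nu\le C_0\left(F(\mathbf x^k)-F^*\right)\le C_0F^*2^{-k},\qquad k\ge k_0, \tag{16}$$

for some $C_0>0$ and $\nu\ge1$.

Fix $k>k_0$. Let $l$ be the largest index in $\{0,\dots,k\}$ with $2^{1-l}R\ge\delta_{k-1}$. It exists because $\delta_{k-1}\le2R$. Then $\mathcal X_{k,l}$ meets $\mathcal Z$, so by (15) the index chosen in step 5 is at least $l$. By maximality, either $l=k$ or $2^{-l}R<\delta_{k-1}$. Therefore

$$\|\mathbf x^k-\mathbf x^{k-1}\|\le2^{1-l}R\le\max\left\{2^{1-k}R,\ 2\delta_{k-1}\right\}.$$

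By (16), the right-hand side is at most $C_1 2^{-k/\nu}$ for some $C_1$ independent of $k$. Summing this geometric bound shows that $\mathbf x^k$ converges to some $\mathbf x^*\in\mathcal K$ at the stated rate, with $q=2^{-1/\nu}$. By continuity, $F(\mathbf x^*)=F^*$.

(iii) Suppose that a subsequence of $\mathbf s^k$ is bounded. The residuals are bounded by (i), so $T^k$ is bounded along the same subsequence. A limit point then lies in the closed set $\mathcal X$ and has value $F^*$, which is a contradiction.

(iv) There are at most $(k+2)^2$ calls to Algorithm 1, each with tolerance at least $2^{-k}/3$. Each call is followed by at most one evaluation of $F$, at cost $\mathcal O(N)$. The bound follows from Proposition 2 and Remark 1(i). □

## 5 Existing Work

We group the related results by the guarantee that they provide.

**Global solutions of modified problems.** Chan and Ho [5] square the TDoA equations and reweight them by distances, which approximates the ML estimate when the noise is small. Beck, Stoica and Li [3] solve squared-range formulations exactly. Beck and Pan [2] do so in the asynchronous setting, and they also study attainment of the optimal value. Identity (3) and the idea of reweighting come from this line of work. Here the weights $\mu_i$ give a comparison with $F$ at every point and for all data.

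**Local and statistical guarantees.** Convergence to critical points was proved for synchronous ToA by Luke, Sabach, Teboulle and Zatlawey [13], and for TDoA and asynchronous ToA by Gur, Amar and Sabach [10, 9]. Using a Łojasiewicz-type inequality to obtain convergence of a whole sequence is standard in such analyses. Under noise assumptions, Liu, Pun and So [12] prove local strong convexity of the TDoA objective, and hence convergence of suitably initialized methods. Zeng et al. [18] construct a TDoA estimator with the same large-sample behavior as the ML estimator. They remark that they know of no algorithm guaranteed to find the global minimizer. Escape to infinity in circle fitting is examined by Chernov and Lesort [6].

**Global guarantees.** Pauley and Manton [15] approach synchronous and asynchronous ToA by partitioning the search space into regions that contain at most one critical point each. We are not aware of a data-independent operation count for that approach. Vigneron [17] gives a general approximation scheme for sums of non-negative algebraic functions in fixed dimension, with running time polynomial in the number of terms and in $1/\varepsilon$.

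The closest complexity result is that of Har-Peled [11]. For sphere fitting, which is Problem (2) with equal $t_i$, he obtains a $(1+\varepsilon)$-approximation with high probability in time $\mathcal O(N+\operatorname{poly}(\log N,1/\varepsilon))$. Proposition 2 allows arbitrary $t_i$, is deterministic, and is exponentially better in its dependence on $\varepsilon$. For sphere fitting with a fixed $\varepsilon$, his bound remains smaller by a polylogarithmic factor in $N$.

**Related techniques.** Ghosh, Goldberg and Hollender [7] combine Taylor models on a grid of variable coarseness with solvers for polynomial inequalities. They compute approximate equilibria of electrostatic potentials in time polylogarithmic in the inverse accuracy. Our patches use the same combination, and their inherited expansions are due to Greengard and Rokhlin [8]. The additional ingredients here are the bound $H$, the factorization (8), the maps $\boldsymbol\chi_j$ and the selection rule of Algorithm 2. They provide relative accuracy on an unbounded domain at a cost independent of the data, together with convergence of the iterates.

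## 6 Computational Complexity Analysis

Table 1 summarizes the guarantees in fixed dimension.

**Table 1:** Guarantees on non-exceptional instances.

| Method | Setting | Guarantee | Total cost |
|---|---|---|---|
| FDLS [9] | Iterates bounded and away from the sensors | Limit is a critical point | No bound given |
| Vigneron [17] | Sums of algebraic functions | Factor $1+\varepsilon$ | $\operatorname{poly}(N,1/\varepsilon)$ |
| Har-Peled [11] | Equal $t_i$ | Factor $1+\varepsilon$, randomized | $\mathcal O(N+\operatorname{poly}(\log N,1/\varepsilon))$ |
| MGLS | Arbitrary data | Factor $1+\varepsilon$; limit is a global minimizer if one exists | $\mathcal O(N\log^c(N/\varepsilon))$ |

We now show that a change of algorithm was necessary. Call a deterministic method *linear-access* if it knows the sensors and the norm of $\mathbf t=(t_1,\dots,t_N)$, and otherwise learns about $\mathbf t$ only by querying adaptively chosen linear functionals. Its other computations are unrestricted.

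A value of $F$ costs one query, and a gradient costs $n+1$ queries. FDLS reads $\mathbf t$ only through $\sum_it_i$ and, once per outer iteration, through a sum $\sum_it_i\bar{\mathbf u}_i^k$ with known vectors $\bar{\mathbf u}_i^k\in\mathbb R^n$ [9, equation (6)]. It is therefore linear-access, with $\mathcal O(1)$ queries per outer iteration. This remains true under deterministic restarts based on earlier iterates and their objective values.

**Proposition 3** (Lower bound for linear-access methods)**.** *Let $n\ge2$ and $N\ge5$. There is an array of $N$ distinct, non-collinear sensors with the following property. For every linear-access method that makes at most $N-4$ queries, there are positive measurements for which Problem (2) with $\mathcal X=\mathbb R^{n+1}$ has $F^*>0$, and the output location $\hat{\mathbf s}$ satisfies*

$$\min_TF(\hat{\mathbf s},T)>\left(1+\frac1{4N^4}\right)F^*.$$

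The proof, in Appendix C, is a resisting-oracle argument in the style of Nemirovsky and Yudin [14]. At accuracy $\varepsilon=1/(4N^4)$, FDLS with such restarts therefore needs at least order $N$ outer iterations in the worst case, and hence at least order $N^2$ operations. MGLS needs $\mathcal O(\log N)$ iterations and $N\operatorname{polylog}N$ operations.

These are worst-case statements, and the instances in Proposition 3 are very noisy. MGLS is not a first-order method, its constants are large, and we have not implemented it. We make no claim about its speed on typical arrays or its behavior in floating-point arithmetic.

## 7 Conclusion

For the joint ToA localization and synchronization problem, we replaced conditional convergence to a critical point by linear convergence to a global minimizer, assuming only that a minimizer exists. In fixed dimension and in the real-number model, relative accuracy $\varepsilon$ costs $N\operatorname{polylog}(N/\varepsilon)$ operations on every non-exceptional instance. The theorem also covers synchronous ToA, reference-sensor TDoA and sphere fitting. Whether the same guarantee can be achieved with constants small enough for practice remains open.

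## A Proof of Lemma 1

(i) The triangle inequality gives $\|\mathbf p_i\|\le d_i+v$ and $d_i\le v+\|\mathbf p_i\|$. Since $t_i\ge0$, it follows that

$$\mu_i\le d_i+v+t_i\le2v+b_i\le3\mu_i. \tag{17}$$

If $\mu_i>0$, then (3) gives $e_i=g_i(d_i+v+t_i)/\mu_i$. If $\mu_i=0$, then $\mathbf s=\mathbf p_i=\mathbf 0$ and $t_i=0$, so $g_i=e_i=0$. In both cases,

$$|g_i|\le|e_i|\le3|g_i|. \tag{18}$$

Since $\mathbf r=w\mathbf 1+\mathbf g$, the Cauchy–Schwarz inequality yields

$$2F\le\left(\sqrt N|w|+\|\mathbf e\|\right)^2\le(N+1)H\le2NH.$$

Conversely, $|w|=|r_1|\le\|\mathbf r\|$ and $\|\mathbf g\|\le\|\mathbf r\|+\sqrt N|w|\le2\sqrt N\|\mathbf r\|$. Hence

$$H\le w^2+9\|\mathbf g\|^2\le(1+36N)\|\mathbf r\|^2\le74NF.$$

(ii) Sorting takes $\mathcal O(N\log N)$ operations. All the matrices in (5) are obtained from running sums in $\mathcal O(N)$ operations. Each set $\mathcal X\cap\mathcal S_j$ is simple, and $H$ is simple on it. Apply (F2) to each of these at most $N$ sets and combine the answers.

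(iii) By (i), $0<H^*/(74N)\le F^*\le NH^*$. If $\mathbf x\in\mathcal X$ and $F(\mathbf x)\le2F^*$, then

$$H(\mathbf x)\le148NF^*\le148N^2H^*\le\rho^2.$$

Thus $\mathcal L$ contains a tail of every minimizing sequence, and $\inf_{\mathcal L}F=F^*$. Finally,

$$\rho^2=150N^2H^*\le5550N^3(2F^*)\le75^2N^3(2F^*).\qquad\square$$

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The far patches cover $\mathcal L\cap\{v\ge2\rho\}$. The leaves cover the root cube and $|w|\le\rho$ on $\mathcal L$, so the near patches cover $\mathcal L\cap\{v\le2\rho\}$. All the sets and maps are simple, by (5), (10), (11) and (F2). Every model is a sum of squares. We verify the remaining claims in five steps.

**Step 1: ranges on a far patch.** Let $\mathbf x\in\mathcal C_j$. Then $|w|\le\rho$, $\|\mathbf e\|\le\rho$ and $\mu_i\ge v\ge2\rho$. By (18), $|g_i|\le\rho\le\mu_i/2$.

Both $v+t_i$ and $d_i$ are at most $2\mu_i$, so $y_i$ and $\sqrt{z_i}$ lie in $[0,2]$. Their sum $D_i$ lies in $[1,3]$ by (17). Their difference satisfies $\sqrt{z_i}-y_i=g_i/\mu_i\ge-1/2$. Consequently,

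$$0\le y_i\le2,\qquad\tfrac14\le\sqrt{z_i}\le2,\qquad1\le D_i\le3. \tag{19}$$

By (5), the first three blocks of $\boldsymbol\chi_j$ have total squared norm $H/\rho^2\le1$. The last three coordinates lie in $[0,1]$ by the definition of $\mathcal C_j$. So $\boldsymbol\chi_j$ maps $\mathcal C_j$ into $[-1,1]^{2n+8}$.

**Step 2: inequality (13) on a far patch.** By (19), $|z_i/4-1|\le63/64$. Since $(63/64)^{64}<1/2$, inequality (7) gives

$$|\tilde D_i-D_i|\le2\cdot2^{-(m+1)}=2^{-m}.$$

Hence $\tilde D_i\in[1/2,7/2]$ and $|1/\tilde D_i-1/D_i|\le2\cdot2^{-m}$. Also $|1-\tilde D_i/2|\le3/4$, so

$$\left|\frac12\sum_{l=0}^{3m-1}\left(1-\frac{\tilde D_i}{2}\right)^l-\frac1{\tilde D_i}\right|=\frac{|1-\tilde D_i/2|^{3m}}{\tilde D_i}\le2\left(\frac{27}{64}\right)^m\le2\cdot2^{-m}.$$

Comparing (8) with (9), we get $|\tilde r_i-r_i|\le4\cdot2^{-m}|e_i|$. Thus $\|\tilde{\mathbf r}-\mathbf r\|\le4\rho2^{-m}$. Since $\Phi_j=\|\tilde{\mathbf r}\|^2$ on $\mathcal C_j$, this proves (13).

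**Step 3: inequality (14) on a far patch.** Let primes denote values at $\mathbf x'$. Put $\theta=\|\boldsymbol\chi_j(\mathbf x)-\boldsymbol\chi_j(\mathbf x')\|_\infty$ and $\kappa=3\sqrt n$. Then $|w-w'|\le\rho\theta$, and

$$\|\mathbf e-\mathbf e'\|^2=\left\|\mathbf A_j^{1/2}\left(\frac{\mathbf u}{v}-\frac{\mathbf u'}{v'}\right)\right\|^2+\left\|\mathbf B_j^{1/2}(\mathbf u-\mathbf u')\right\|^2\le(2n+4)\rho^2\theta^2\le\kappa^2\rho^2\theta^2.$$

For $i\le j$, we have $\mu_i=v$ and $y_i=1+t_i/v$, with $0\le t_i\le b_j$. For $i>j$, we have $\mu_i=b_i$ and $y_i=(v+t_i)/b_i$, with $b_i\ge b_{j+1}$. In both cases, the last three coordinates of $\boldsymbol\chi_j$ give

$$|y_i-y_i'|\le\theta,\qquad\left|\frac\rho{\mu_i}-\frac{\rho}{\mu_i'}\right|\le\theta.$$

Using $z_i=y_i^2+e_i/\mu_i$, $\mu_i\ge2\rho$ and $|e_i'|\le\rho$, we obtain

$$|z_i-z_i'|\le4\theta+\frac{|e_i-e_i'|}{\mu_i}+|e_i'|\left|\frac1{\mu_i}-\frac1{\mu_i'}\right|\le\left(5+\frac\kappa2\right)\theta.$$

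By (19), $|\sqrt{z_i}-\sqrt{z_i'}|\le2|z_i-z_i'|$, and therefore $|D_i-D_i'|\le(11+\kappa)\theta$. Since $g_i=e_i/D_i$ and $D_i,D_i'\ge1$,

$$\|\mathbf g-\mathbf g'\|\le\|\mathbf e-\mathbf e'\|+(11+\kappa)\theta\|\mathbf e'\|\le(11+2\kappa)\rho\theta\le17\sqrt n\,\rho\theta.$$

Hence $\|\mathbf r-\mathbf r'\|\le(\sqrt N+17\sqrt n)\rho\theta\le\Lambda\theta$.

**Step 4: the near patches.** The root has half-diagonal $h_0=2\sqrt n\rho$. Along the path from the root to a leaf $Q$, each sensor $i$ is deleted exactly once, at a cube that contains $Q$. Let this cube have center $\mathbf o$ and half-diagonal $h\le h_0$, and let $\mathbf s\in Q$.

Suppose that $\sigma=\|\mathbf o-\mathbf p_i\|\ge5h$. Then $\xi=d_i^2/\sigma^2-1$ satisfies

$$|\xi|\le\frac{2h}\sigma+\frac{h^2}{\sigma^2}\le\frac{11h}{5\sigma}\le\frac12.$$

By (7), $|\tilde d_i-d_i|\le\sigma|\xi|^{m+1}\le3h2^{-m}$. If instead $\sigma<5h$, then the cube has depth $m$ and $|\tilde d_i-d_i|\le h=h_02^{-m}$.

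In either case, the error in the $i$-th residual is at most $6\sqrt n\rho2^{-m}$. The error in the residual vector is therefore at most $6\sqrt{nN}\rho2^{-m}$, which gives (13).

On $\mathcal C_Q$ we have $v\le2\rho$ and $|T|\le|w|+v\le3\rho$. So $\boldsymbol\chi_Q$ takes values in $[-1,1]^{n+1}$. Moreover,

$$|r_i(\mathbf x)-r_i(\mathbf x')|\le\|\mathbf s-\mathbf s'\|+|T-T'|\le3\rho(\sqrt n+1)\|\boldsymbol\chi_Q(\mathbf x)-\boldsymbol\chi_Q(\mathbf x')\|_\infty,$$

which gives (14). This step uses only the conditions in (11).

**Step 5: counting operations.** All the polynomials have degree $\mathcal O(m^2)$ in at most $n+3$ variables. Forming one summand, adding two polynomials, or copying one costs $\mathcal O(m^{\mathcal O(n)})$ operations.

The far models are obtained from prefix sums of the $(P_i^-)^2$ and suffix sums of the $(P_i^+)^2$. This takes $\mathcal O(N)$ polynomial operations in total. Each matrix square root in (10) costs $\mathcal O(1)$ operations.

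In the tree, a sensor stays pending after a cube is processed only if it is within distance $5h$ of the center. The centers at a given depth lie on a grid of spacing $2h/\sqrt n$. So each sensor stays pending in at most $(5\sqrt n+1)^n$ cubes of that depth, and each of these cubes has $2^n$ children. The depth is at most $m$. Thus $\mathcal O(Nm)$ sensor–cube pairs are examined. Every generated cube belongs to at least one such pair, so there are $\mathcal O(Nm)$ cubes. The stated bounds follow. □

*Proof of Proposition 2.* By Lemma 1(i), $F$ and $H$ have the same zeros, $F^*=0$ if and only if $H^*=0$, and $H\le\varepsilon/N$ implies $F\le\varepsilon$. Together with Lemma 1(ii), this settles the case $H^*=0$.

Let $H^*>0$, and put $G^*=\sqrt{2F^*}$ and $\eta=\Lambda2^{-m}$. The finitely many patches lie in $\mathcal X$ and cover $\mathcal L$. By Lemma 1(iii), one of them, say $\mathcal C^\circ$, satisfies $\inf_{\mathcal C^\circ}\|\mathbf r\|=G^*$. By (13), its model $\Phi^\circ$ satisfies

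$$\inf_{\mathcal C^\circ}\sqrt{\Phi^\circ}\le G^*+\eta.$$

Since $G^*\le\sqrt{2NH^*}\le\rho<\Lambda$ and $\eta\le\Lambda$, this infimum is less than $2\Lambda$. So this patch is not discarded in step 2.

During the bisection in step 3, the lower endpoint never exceeds $\inf_{\mathcal C}\sqrt\Phi$. The final interval has length $\eta$. Hence the value recorded for $\mathcal C^\circ$ is at most $G^*+2\eta$, and the selected value satisfies

$$\lambda\le G^*+2\eta. \tag{20}$$

On the selected patch, the test is true for $\lambda$ and the full box. Whenever it is true for a box, it is true for at least one of the two halves. So step 5 is well defined, and it ends with a box $\mathcal J$ of side $2^{-m}$. This box contains $\boldsymbol\chi(\mathbf x')$ for some $\mathbf x'\in\mathcal C$ with $\sqrt{\Phi(\mathbf x')}\le\lambda$. In particular, the set in step 6 is non-empty. For any point $\hat{\mathbf x}$ in it, (14), (13) and (20) give

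$$\|\mathbf r(\hat{\mathbf x})\|\le\|\mathbf r(\mathbf x')\|+\eta\le\lambda+2\eta\le G^*+4\eta.$$

By Lemma 1(iii) and the choice of $m$,

$$4\eta=80\sqrt{nN}\,\rho\,2^{-m}\le6000\sqrt n\,N^22^{-m}G^*\le\frac\varepsilon3G^*.$$

Therefore $F(\hat{\mathbf x})\le(1+\varepsilon/3)^2F^*\le(1+\varepsilon)F^*$.

It remains to count operations. To decide (12), introduce variables for the coordinates of $\boldsymbol\chi$. On a far patch, also introduce $v$ and $\bar v$, subject to $v\ge0$, $v^2=\|\mathbf s\|^2$ and $v\bar v=1$, and replace $1/v$ by $\bar v$. This gives a formula with a bounded number of polynomials of degree $\mathcal O(m^2)$ in at most $3n+11$ variables. By (F1), it is decided in $\mathcal O(m^{\mathcal O(n)})$ operations.

There are $\mathcal O(Nm)$ patches and $\mathcal O(m)$ tests per patch. Step 6 does not involve $\Phi$, so it costs $\mathcal O(1)$ operations by (F2). Since $m=\mathcal O(\log(N/\varepsilon))$, the bound follows from Lemma 1(ii) and Proposition 1. □

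## C Proof of Proposition 3

For $j=0,\dots,N$, write $\mathbf o_j=(j,0,\dots,0)$. Place the sensors at $\mathbf p_i=\mathbf o_i$ for $i=1,\dots,N-1$, and at $\mathbf p_N=(0,1,0,\dots,0)$. Let $\tau=2N^{7/2}$, and consider measurements of the form

$$\mathbf t=(\tau+1)\mathbf 1+\boldsymbol\Delta,\qquad\mathbf 1^{\top}\boldsymbol\Delta=0,\qquad\Delta_N=0,\qquad\|\boldsymbol\Delta\|=\tau.$$

All these vectors have positive entries and the same norm. Reveal this norm, and answer each query $\mathbf a$ by $(\tau+1)\mathbf a^{\top}\mathbf 1$. After at most $N-4$ queries, some admissible $\boldsymbol\Delta$ is orthogonal to all of them. The answers are thus those of an actual input, and the method stops within its budget with an output $\hat{\mathbf s}$.

Write $\mathbf d(\mathbf s)=(d_1,\dots,d_N)$. Choose an admissible $\boldsymbol\Delta$ that is orthogonal to all the queries and also to $\mathbf d(\hat{\mathbf s})$. This is possible because there are at most $N-1$ homogeneous linear conditions in total. Both $\boldsymbol\Delta$ and $-\boldsymbol\Delta$ are consistent with the answers.

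Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $f(\mathbf s)=\boldsymbol\Delta^{\top}\mathbf d(\mathbf s)$. Then

$$\min_TF(\mathbf s,T)=\tfrac12\|\boldsymbol\Pi\mathbf d(\mathbf s)-\boldsymbol\Delta\|^2=\tfrac12\|\boldsymbol\Pi\mathbf d(\mathbf s)\|^2-f(\mathbf s)+2N^7. \tag{21}$$

Since $|d_i-d_1|\le\|\mathbf p_i-\mathbf p_1\|\le N$, we have $\|\boldsymbol\Pi\mathbf d(\mathbf s)\|^2\le N^3<\tau^2$ for all $\mathbf s$. Hence $F^*>0$. As $f(\hat{\mathbf s})=0$, the value of (21) at $\hat{\mathbf s}$ is at least $2N^7$.

On the first axis, $f(\mathbf o_j)=\sum_{i<N}\Delta_i|j-i|$. Therefore

$$f(\mathbf o_{j+1})-2f(\mathbf o_j)+f(\mathbf o_{j-1})=2\Delta_j,\qquad j=1,\dots,N-1.$$

It follows that some $j\in\{0,\dots,N\}$ satisfies

$$|f(\mathbf o_j)|\ge\frac{\|\boldsymbol\Delta\|_\infty}2\ge\frac{\tau}{2\sqrt N}=N^3.$$

Choose the sign of $\boldsymbol\Delta$ so that $f(\mathbf o_j)\ge N^3$. Then (21) gives

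$$F^*\le2N^7-\frac{N^3}2=2N^7\left(1-\frac1{4N^4}\right).$$

Thus $\left(1+\frac1{4N^4}\right)F^*<2N^7\le\min_TF(\hat{\mathbf s},T)$. □
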